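\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\ov}{\overline}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Prob}{\mathrm{Prob}}

\begin{document}

\title{A Short Proof of the Gaussian Limit\\ for a Large Linear System with Random Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feng, Shcherbina and Tirozzi proved that, for the system
$\ov x'=-\kappa\ov x+n^{-1/2}W\ov x$ started from $(1,\dots,1)$, the empirical
distribution of the coordinates at a fixed time converges in probability to a
normal law. We give a short proof for independent centred entries $W_{ij}$ with a
common variance and uniformly integrable fourth powers, which is less than they
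assume. The proof applies dominated convergence to the whole exponential series
and needs no bound on the norm of $W$. It also covers symmetric matrices, and
i.i.d.\ square integrable initial data independent of $W$.
\end{abstract}

\section{Introduction}

Let $\ov x(t)\in\mathbb{R}^n$ solve the linear system
\begin{equation}
\ov x'=-\kappa\ov x+\A\ov x,\qquad A_{ij}=n^{-1/2}W_{ij},
\label{dyn}\end{equation}
where $\kappa\in\mathbb{R}$ and the $W_{ij}$ are independent real random variables
with mean zero and variance $w^2$. We want to know {\it how the coordinates of
$\ov x(t)$ are distributed when $n$ is large}.

May \cite{May} proposed such systems as models of complex ecosystems and argued
that stability is lost at $\kappa=w$. Cohen and Newman \cite{CN} examined the
limits of this criterion. Feng, Shcherbina and Tirozzi \cite{FST} approached the
problem through the counting function
\begin{equation}
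\N_n(\lambda,t)=n^{-1}\sharp\{i:\ x_i(t)\le\lambda\}.
\label{N}\end{equation}
Their main theorem says that, for i.i.d.\ entries with stretched exponential
tails and $\ov x(0)=(1,\dots,1)$, this function converges in probability to an
explicit normal distribution function. They call the system weakly stable if the
variance of this normal law has a finite limit as $t\to\infty$. Their proof removes
a row and a column of $\A$, iterates the resulting Volterra equation about
$\log^2n$ times, and applies the central limit theorem. It also needs a martingale
argument for the Stieltjes transform of $\N_n$ and a large deviation bound for
$\|\A\|$.

Several later works use moments instead. The closest to ours is that of Faugeras,
Soret and Tanr\'e \cite{FaST}, who obtain the Gaussian limit of each coordinate of
a linear network by the method of moments, for i.i.d.\ couplings with moments of
all orders. For symmetric matrices with subgaussian entries, polynomial iterations
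with a fixed number of steps are described by the tree expansions of Bayati,
Lelarge and Montanari \cite{BLM} and of Jones and Pesenti \cite{JP}. To pass from
polynomials to $e^{t\A}$ one must also control the tail of the exponential series.
The usual tool is a bound on $\|\A\|$ such as that of \cite{YBK}, which itself
rests on a delicate count of long walks. Dembo and Gheissari \cite{DG} estimate
all terms of a Taylor series to prove universality for a wider class of systems,
with entries having exponential tails.

Here we observe that neither a polynomial approximation nor a delicate count is
needed. Take $w=1$ and delete the entries of $\A$ of modulus greater than $1$; with
high probability there are none. Expand a moment of the solution over families of
walks and group the families by shape. Then {\it every shape contributes at most its
Taylor coefficient, and these coefficients have a finite sum over all shapes}.
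So the limit $n\to\infty$ can be taken term by term. The shapes that survive are
indexed by pairings, which is why the limit is Gaussian. Treating two coordinates
at once gives the self averaging of $\N_n$ as well.

The ingredients are classical. The selection of doubly traversed trees goes back
to Wigner \cite{Wig}, and its use to produce Gaussian coordinates is common to
\cite{BLM,FaST,JP}. The sum over all shapes is a form of the generating function
of the Bell numbers; Bauer and Golinelli \cite[Section 3.2]{BG} computed it for
closed walks in their study of random graphs. Our contribution is to notice that,
after the truncation, this crude count can replace all the analytic estimates.

\section{Results}

In the {\it nonsymmetric case} all the $W_{ij}$ are independent. In the {\it
symmetric case} $W_{ij}=W_{ji}$, and the $W_{ij}$ with $i\le j$ are independent.
Their laws may depend on $i$, $j$ and $n$. We assume that, for a fixed $w>0$,
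\begin{equation}
E\{W_{ij}\}=0,\qquad E\{W_{ij}^2\}=w^2,
\label{cond}\end{equation}
and that
\begin{equation}
\delta(L):=\sup_{n,i,j}E\{W_{ij}^4\,\mathbf{1}_{|W_{ij}|>L}\}\to0
\qquad(L\to\infty).
\label{cond1}\end{equation}

\begin{theorem}\label{thm:1}
In the nonsymmetric case, assume (\ref{cond}) and (\ref{cond1}), and let
$\ov x(0)=(1,\dots,1)$. Then for all $t>0$ and $\lambda\in\mathbb{R}$,
$\N_n(\lambda,t)$ converges in probability to the value at $\lambda$ of the normal
distribution function with mean and variance
\begin{equation}
a(t)=e^{-\kappa t},\qquad
\sigma(t)=e^{-2\kappa t}\sum_{m=1}^\infty\frac{(wt)^{2m}}{m!\,m!}.
\label{sigma}\end{equation}
\end{theorem}

\begin{remark}\rm
This contains Theorem 1 of \cite{FST}. Indeed, the hypothesis
$\Prob\{|W_{ij}|>\lambda\}\le Ce^{-C\lambda^\alpha}$ made there bounds the fifth
absolute moments, and so implies (\ref{cond1}). For entries with one fixed law,
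(\ref{cond1}) just says that the fourth moment is finite. The stability criterion
follows as in \cite{FST}. The series in (\ref{sigma}) equals
$I_0(2wt)-1\sim e^{2wt}/\sqrt{4\pi wt}$, where $I_0$ is the modified Bessel
function, so the system is weakly stable exactly when $\kappa\ge w$.
\end{remark}

The same argument gives the other two limit theorems of \cite{FST}.

\begin{theorem}\label{thm:2}
In the symmetric case, assume (\ref{cond}) and (\ref{cond1}), and let
$\ov x(0)=(1,\dots,1)$. Then the conclusion of Theorem \ref{thm:1} holds with mean
and variance
\begin{equation}
a_s(t)=\frac{e^{-\kappa t}}{2\pi w^2}\int_{-2w}^{2w}e^{\mu t}\sqrt{4w^2-\mu^2}\,d\mu,
\qquad \sigma_s(t)=a_s(2t)-a_s(t)^2.
\label{sigma_s}\end{equation}
\end{theorem}

\begin{theorem}\label{thm:3}
Assume (\ref{cond}) and (\ref{cond1}). Let $\ov x(0)=(\xi_1,\dots,\xi_n)$, where
$\xi_1,\xi_2,\dots$ are i.i.d., independent of $\A$, and $E\{\xi_1^2\}=w_0^2$ with
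$0<w_0<\infty$. Then for all $t>0$ and $\lambda\in\mathbb{R}$, $\N_n(\lambda,t)$
converges in probability to $\Prob\{y\le\lambda\}$, where
\[
y=a(t)\xi_1+w_0\sigma(t)^{1/2}z\qquad\hbox{or}\qquad
y=a_s(t)\xi_1+w_0\sigma_s(t)^{1/2}z
\]
in the nonsymmetric or the symmetric case respectively, and $z$ is a standard
normal variable independent of $\xi_1$.
\end{theorem}

\begin{remark}\rm
In the arXiv version of \cite{FST} the denominator $2\pi w^2$ of (\ref{sigma_s}) is
printed as $2\pi w$. The normalization above is the one that gives $a_s(0)=1$.
The fourth moment of $\xi_1$ assumed there is not needed in Theorem \ref{thm:3}.
\end{remark}

\section{Proofs}

\begin{remark}\rm
Since $\ov x(t)=e^{-\kappa t}e^{(wt)(\A/w)}\ov x(0)$, we may and do take $\kappa=0$
and $w=1$. The time $t>0$ is fixed throughout.
\end{remark}

The only limit theorem that we quote is the method of moments
\cite[Theorems 29.4, 30.1, 30.2]{Bil}: if all mixed moments of random vectors $Y_n$
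converge to those of a vector $Y$ with $E\{e^{|Y|}\}<\infty$, then $Y_n\to Y$ in
distribution.

\medskip

\noindent{\it Proof of Theorem \ref{thm:1}}

Steps 1 and 2 are written so as to cover the symmetric case too.

\smallskip

{\it Step 1. Truncation.}
Put $B_{ij}=A_{ij}\mathbf{1}_{|A_{ij}|\le1}$. Then
\[
\Prob\{\B\ne\A\}\le\sum_{i,j}\Prob\{|W_{ij}|>\sqrt n\}\le\delta(\sqrt n)\to0,
\]
so we may replace $\ov x(t)$ by $\ov u=e^{t\B}\ov x(0)$. Each of the quantities
$|A_{ij}-B_{ij}|$, $A_{ij}^2-B_{ij}^2$ and $|B_{ij}|^m$, $m\ge3$, lies between $0$
and $\min(A_{ij}^2,|A_{ij}|^3)$. The expectation of this minimum is at most
$n^{-1}\min(1,Cn^{-1/2})$, where $C=\sup E\{|W_{ij}|^3\}<\infty$. Since
$E\{A_{ij}\}=0$ and $nE\{A_{ij}^2\}=1$, we get for every $m\ge1$
\begin{equation}
|nE\{B_{ij}^m\}|\le1,\qquad
nE\{B_{ij}^m\}\to\mathbf{1}_{m=2}\quad\hbox{uniformly in }i,j.
\label{mom}\end{equation}

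{\it Step 2. Passing to the limit term by term.}
A {\it walk} of length $k\ge0$ is a sequence $(j_0,\dots,j_k)$ of vertices from
$\{1,\dots,n\}$. Its steps use the {\it edges} $(j_0,j_1),\dots,(j_{k-1},j_k)$. In
the symmetric case we identify the edges $(i,j)$ and $(j,i)$. Thus in both cases
distinct edges carry independent entries of $\B$.

Fix $i_1,\dots,i_p\in\{1,2\}$. Expanding the exponentials, we have
\begin{equation}
u_{i_1}\cdots u_{i_p}=\sum_\Gamma c(\Gamma)B_\Gamma,\qquad
c(\Gamma)=\prod_{r=1}^p\frac{t^{k_r}}{k_r!}.
\label{exp}\end{equation}
Here $\Gamma$ runs over the ordered families of $p$ walks in which the $r$th walk
starts at $i_r$, $k_r$ is the length of that walk, and $B_\Gamma$ is the product of
the entries of $\B$ over all steps. There are $n^k$ walks of length $k$ from a given
vertex, so
\begin{equation}
\sum_\Gamma c(\Gamma)=e^{ptn}.
\label{total}\end{equation}
As $|B_\Gamma|\le1$, we can take expectations in (\ref{exp}) term by term.

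Call $1$ and $2$ the {\it roots}, and call the other vertices visited by $\Gamma$
{\it free}. Two families have the same {\it shape} if they differ by a one-to-one
renaming of the free vertices. Allowing all integers $\ge3$ as names, we get a
countable set of shapes that does not depend on $n$. A shape $S$ determines the
weight $c(S)=c(\Gamma)$, the number $v$ of free vertices, and the number $d$ of
distinct edges.

Read the walks one after another. Each free vertex is first reached along an edge
not used before, so
\[
v\le d.
\]
If $v=d$, then every edge leads to a new free vertex when it is first used. The
edges then form two disjoint trees growing from the roots, and in the nonsymmetric
case they all point away from the roots. We call $S$ a {\it double forest} if $v=d$
and every edge is used exactly twice.

\begin{lemma}\label{lem:1}
In both cases, under (\ref{mom}) and with $\ov x(0)=(1,\dots,1)$,
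\[
\lim_{n\to\infty}E\{u_{i_1}\cdots u_{i_p}\}=\sum_{S\ \mathrm{double\ forest}}c(S)<\infty.
\]
\end{lemma}

\noindent{\it Proof of Lemma \ref{lem:1}}

The expectation equals $\sum_Sc(S)T_n(S)$, where $T_n(S)$ is the sum of
$E\{B_\Gamma\}$ over the families of shape $S$. The number of these families is
$v!\binom{n-2}{v}$, which is at most $n^v$ and is asymptotic to $n^v$. By
independence, each $E\{B_\Gamma\}$ is $n^{-d}$ times a product of $d$ factors
$nE\{B_{ij}^m\}$, where $m$ is the number of uses of the edge $(i,j)$. Hence
(\ref{mom}) gives $|T_n(S)|\le n^{v-d}\le1$. It also shows that $T_n(S)$ tends to $1$
if $S$ is a double forest, and to $0$ otherwise.

A shape with $v$ free vertices is represented by exactly $v!$ families on the
vertex set $\{1,\dots,v+2\}$. So (\ref{total}), with $v+2$ in place of $n$, yields
\begin{equation}
\sum_Sc(S)\le\sum_{v=0}^\infty\frac{e^{pt(v+2)}}{v!}<\infty.
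\label{key}\end{equation}
The lemma follows by dominated convergence. \hfill$\square$

\medskip

{\it Step 3. The limit is Gaussian.}
By a {\it pairing} we mean a set $\Pi$, possibly empty, of disjoint pairs
$\{r,s\}\subset\{1,\dots,p\}$ with $i_r=i_s$. Let $z_1,z_2$ be independent standard
normal variables. Since $E\{z_1^k\}$ is the number of ways to split $k$ objects into
pairs, for $a\in\mathbb{R}$ and $b\ge0$ we have
\begin{equation}
E\bigg\{\prod_{r=1}^p(a+b^{1/2}z_{i_r})\bigg\}=\sum_\Pi a^{p-2|\Pi|}\,b^{|\Pi|}.
\label{wick}\end{equation}

A {\it branch} of a double forest is an edge at a root together with the subtree
beyond it. In the nonsymmetric case a walk can only move away from its root, so it
enters at most one branch and uses no edge twice. The first edge of a branch is
therefore used by exactly two walks, and no other walk enters the branch. Every
edge of the branch must then be used by both of them, so the two walks coincide.

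Thus a double forest is specified by a pairing $\Pi$ and a length $m\ge1$ for each
pair. The two walks of a pair follow a path of their own of length $m$, and the
unpaired walks have length $0$. Every such choice gives exactly one double forest.
Summing over the lengths, we see that the limit in Lemma \ref{lem:1} is
(\ref{wick}) with
\[
a=1,\qquad b=\sum_{m\ge1}\Big(\frac{t^m}{m!}\Big)^2=\sigma(t).
\]
By the method of moments, $(u_1,u_2)$ converges in distribution to a pair of
independent normal variables with mean $1$ and variance $\sigma(t)$.

\smallskip

{\it Step 4. Self averaging.}
Let $F$ be the distribution function of either limit variable; it is continuous.
Put $\eta_i=\mathbf{1}_{u_i\le\lambda}-F(\lambda)$. Step 3 gives
$E\{\eta_1\eta_2\}\to0$. Our hypotheses do not depend on the numbering of the
coordinates. We may therefore number them, for each $n$, so that $\{1,2\}$ maximizes
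$E\{\eta_i\eta_j\}$ over $i\ne j$. (For i.i.d.\ entries any numbering will do.) Then
\[
E\bigg\{\bigg(n^{-1}\sum_{i=1}^n\eta_i\bigg)^2\bigg\}\le n^{-1}+|E\{\eta_1\eta_2\}|\to0.
\]
On the event $\B=\A$ the average of the $\eta_i$ is $\N_n(\lambda,t)-F(\lambda)$.
This proves Theorem \ref{thm:1}. \hfill$\square$

\medskip

\noindent{\it Proof of Theorem \ref{thm:2}}

Only Step 3 changes. The first edge of a branch of a double forest is now used in
one of two ways. Either a single walk enters the branch and leaves it, or two walks
enter it and both end there. In either event no other walk enters the branch. In
the second event we call the two walks {\it partners}. A walk ends in at most one
branch, so it has at most one partner, and the partners form a pairing $\Pi$.

The pairs and the unpaired walks occupy disjoint sets of branches. Hence a double
forest with pairing $\Pi$ is obtained, in exactly one way, by gluing at the roots
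an arbitrary one-walk double forest for each unpaired index and an arbitrary double
forest of two partners for each pair. Let $a$ and $b$ be the total weights of these
two kinds of pieces. Weights multiply under gluing, so the limit in
Lemma \ref{lem:1} is again (\ref{wick}). It remains to find $a$ and $b$.

A walk on a tree uses an edge an odd number of times if the edge separates its
endpoints. So the walk of a one-walk double forest ends at its root. Each of its
steps away from the root reaches a new vertex, since otherwise an edge would be
used a third time. Recording the distance from the root therefore gives a bijection
between these shapes and the Dyck paths, that is, the nonnegative paths from $0$ to
$0$ with steps $\pm1$. The number $D_k$ of Dyck paths of length $k$ is the $k$th
moment of the density $(2\pi)^{-1}\sqrt{4-\mu^2}$ on $[-2,2]$; see
\cite[Section 2.1.1]{AGZ}. Thus
\[
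a=\sum_{k\ge0}D_k\frac{t^k}{k!}=a_s(t).
\]

Next, $a^2+b$ is the total weight of the double forests of two walks from the same
root. By the same parity argument, the two walks end at a common vertex. Let their
lengths be $k$ and $l$. Following the first walk, and then the second one backwards,
produces a one-walk double forest of length $k+l$. Cutting after $k$ steps inverts
this operation. Therefore
\[
a^2+b=\sum_{k,l\ge0}D_{k+l}\frac{t^{k+l}}{k!\,l!}
=\sum_{m\ge0}D_m\frac{(2t)^m}{m!}=a_s(2t).
\]
So $b=\sigma_s(t)$. This number is positive, being the variance of $e^{\mu t}$ under
the above density. The method of moments and Step 4 complete the proof.
\hfill$\square$

\medskip

\noindent{\it Proof of Theorem \ref{thm:3}}

Let $a$ and $b$ be as in the proof of Theorem \ref{thm:1} or \ref{thm:2}, according
to the case. Put $y_i=a\xi_i+w_0b^{1/2}z_i$ for $i=1,2$, with $z_1,z_2$ independent
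of the $\xi_j$. By Steps 1 and 4 it is enough to show that $(u_1,u_2)\to(y_1,y_2)$
in distribution, where now $\ov u=e^{t\B}\ov\xi$.

Suppose that $E\{|\xi_1|^p\}<\infty$. The expectation of each term of (\ref{exp})
acquires the factor $E\{\xi_{l_1}\cdots\xi_{l_p}\}$, where $l_r$ is the last vertex
of the $r$th walk. This factor depends only on the shape, and by H\"older's
inequality its modulus is at most $E\{|\xi_1|^p\}$. So Lemma \ref{lem:1} holds, with
the same proof, when $c(S)$ is multiplied by this factor. In a double forest an
unpaired walk ends at its root. The walks of a pair end at a common free vertex,
which is different for different pairs. Hence
\begin{equation}
\lim_{n\to\infty}E\{u_{i_1}\cdots u_{i_p}\}
=\sum_\Pi(w_0^2b)^{|\Pi|}\,E\bigg\{\prod_{r\ \mathrm{unpaired}}a\xi_{i_r}\bigg\}
=E\{y_{i_1}\cdots y_{i_p}\}.
\label{xi}\end{equation}
If $\xi_1$ is bounded, the method of moments gives the required convergence.

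In general, put $\xi_j^L=\xi_j\mathbf{1}_{|\xi_j|\le L}$, and let $\ov u^L$ and
$y_i^L$ correspond to these bounded initial data. For each $L$ we have shown that
$(u_1^L,u_2^L)\to(y_1^L,y_2^L)$ in distribution. By linearity, (\ref{xi}) with $p=2$
and initial data $\xi_j-\xi_j^L$ gives
\[
\lim_{n\to\infty}E\{(u_i-u_i^L)^2\}=(a^2+b)\,E\{\xi_1^2\mathbf{1}_{|\xi_1|>L}\},
\qquad i=1,2.
\]
As $L\to\infty$ the right-hand side tends to zero, and $y_i^L\to y_i$ in mean
square. Letting first $n\to\infty$ and then $L\to\infty$, we obtain
$E\{f(u_1,u_2)\}\to E\{f(y_1,y_2)\}$ for every bounded Lipschitz function $f$. This
proves Theorem \ref{thm:3}. \hfill$\square$

\end{document}
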